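# Smallest Characteristic Sets of Polynomial Ideals over ℚ Cannot Be Approximated Within Any Factor Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the characteristic sets used for learning unions of at most $k$ ideals of $\mathbb Q[x_1,\dots,x_n]$ can be made by an algorithm. We prove that, for a constant $c$ and all large $n$, no algorithm distinguishes ideals generated by at most $n/2+c$ elements from ideals that need at least $n-c$. Hence, for each $\varepsilon>0$ and all large $n$, smallest characteristic sets cannot be approximated within the factor $2-\varepsilon$. The best additive error that an algorithm can guarantee lies between $k(n/2-O(1))$ and $kn$. The same bounds hold for conservative learners that output characteristic sets.

## 1 Introduction

This paper concerns the size of characteristic sets in learning from positive data. Let $\mathcal I_n$ be the class of ideals of $\mathbb Q[x_1,\dots,x_n]$, and let $\cup^{\le k}\mathcal I_n$ be the class of unions of at most $k$ of them. Kameda, Tokunaga and Yamamoto [7] gave a learning procedure for compact bounded unions of Noetherian closed set systems. Its hypotheses are tuples of characteristic sets, and it rests on the following assumption:

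($*$) From generators of a closed set, one can compute a characteristic set for it in the class of unions.

For ideals they obtain ($*$) from Takamatsu et al. [17], who turn a reduced Gröbner basis with $r$ elements into a characteristic set of size $k(r-1)+1$. It is easy to see that the least possible size for $I\ne0$ is $k(\mu(I)-1)+1$, where $\mu(I)$ is the least number of generators. So the question is how close to $\mu(I)$ an algorithm can come, given unlimited time.

Forster's theorem [6] gives an algorithm with additive error at most $n$. We show that an error of $n/2-O(1)$ is unavoidable, already on ideals with at most $n/2+O(1)$ generators. For every $k\ge1$ this has two consequences:

(i) For each $\varepsilon>0$ and all large $n$, no algorithm for ($*$) stays within the factor $2-\varepsilon$ of the least size.

(ii) The best worst-case excess over the least size is between $k(n/2-O(1))$ and $kn$.

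The closest results in the literature concern exact decision problems. Boege, Hofer and Kahle [4] showed that it is undecidable whether a polynomial ideal contains a trinomial. Manin and Weinberger [10] showed that it is undecidable whether a stable real vector bundle has a representative of a given even rank. We know of no earlier result excluding all approximation algorithms for $\mu(I)$ or for characteristic sets.

The proof first assembles classical tools into an undecidable question about a matrix. It uses the known encoding of Diophantine equations by Euler operators (see [1]) and a polynomial from an example of Gabber (see [13]). The main step amplifies this yes-or-no question into a gap of about half the number of variables. Three ideas in that step are borrowed. The equation $uv=f$ acts as a suspension [2, 8], a method of Suslin [16] keeps the matrices small, and $\gamma$-operations bound ranks from below [3].

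In §2 we collect the facts we need. In §3 we construct the ideals. In §§4 and 5 we apply them to the computation of characteristic sets and to learning, respectively.

## 2 Preliminaries

### 2.1 Inferability and Characteristic Sets

A *positive presentation* of a language $L$ is a sequence listing exactly the elements of $L$. A *learner* for a class is an algorithm whose hypotheses, on every positive presentation of every member $L$, converge to one description of $L$. It is *conservative* if it keeps its hypothesis as long as the language described contains all data received.

**Theorem 2.1.** ([5], [20]) *The class $\cup^{\le k}\mathcal I_n$ has finite elasticity. That is, there are no infinite sequences of polynomials $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ such that $w_0,\dots,w_{j-1}\in L_j$ and $w_j\notin L_j$ for all $j$.*

A vector space over $\mathbb Q$ is not a finite union of proper subspaces. Hence an ideal contained in a finite union of ideals is contained in one of them. This property is called *compactness*. Together with Gröbner bases, it makes inclusion in $\cup^{\le k}\mathcal I_n$ decidable.

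A *characteristic set* of $I\in\mathcal I_n$ is a finite set $S\subseteq I$ such that every member of $\cup^{\le k}\mathcal I_n$ containing $S$ contains $I$. We write $\kappa_k(I)$ for the least size of such a set, and $\mu(M)$ for the least number of generators of a module $M$.

**Lemma 2.1.** *Let $I\ne0$. From $r$ generators of $I$ one can compute a characteristic set with at most $k(r-1)+1$ elements. Moreover, $\kappa_k(I)=k(\mu(I)-1)+1$.*

*Proof.* The first statement is the argument of [17]. Given generators $g_1,\dots,g_r$, put $h_i=\sum_j i^{j-1}g_j$ for $1\le i\le k(r-1)+1$. If $k$ ideals cover these elements, one of them contains $h_i$ for $r$ values of $i$. By Vandermonde's determinant it contains every $g_j$.

Conversely, a subset of $I$ with at most $k(\mu(I)-1)$ elements splits into $k$ parts, each of size less than $\mu(I)$. The parts generate proper subideals of $I$, and by compactness these do not cover $I$. ∎

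### 2.2 Facts from Algebraic K-Theory

All rings are finitely generated commutative $\mathbb Q$-algebras, and $\Omega_A$ is the module of Kähler differentials of $A$ over $\mathbb Q$. We write $K$-groups additively. The class of an invertible matrix $\beta$ in $K_1$ is $[\beta]$.

By homotopy invariance [14, §7], a Zariski locally trivial bundle of affine spaces over a smooth variety induces isomorphisms on all $K$-groups. The next statement combines Milnor's results with this fact and with the Quillen–Suslin theorem.

**Theorem 2.2.** ([12, §§2, 3, 6]) *Let $T$ be a polynomial ring over $\mathbb Q$, let $T\to A$ be surjective, and let $A'=T\times_AT$.*

(1) *For $\beta\in GL_q(A)$, the $A'$-module $P(\beta)=\{(y,y')\in T^q\times T^q\mid \bar y=\beta\bar y'\}$ is projective of rank $q$. It is free if $\beta$ lifts to $GL_q(T)$. Every projective $A'$-module of rank $q$ has this form. If $P(\beta)\oplus P(\beta')$ is free, then $[\beta]+[\beta']$ comes from $K_1(\mathbb Q)=\mathbb Q^\times$.*

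(2) *There is a homomorphism $\partial:K_2(A)\to K_1(A')$ whose kernel is the image of $K_2(\mathbb Q)$. It sends a Steinberg word to $[(\sigma,1)]$, where $\sigma$ is the matrix of any lift of the word to $T$.*

**Theorem 2.3.** ([9]) *Let $\mathfrak n$ be a nilpotent ideal of $C$ such that $C\to C/\mathfrak n$ splits. The kernel of $K_2(C)\to K_2(C/\mathfrak n)$ is isomorphic to the kernel of $\Omega_C/dC\to\Omega_{C/\mathfrak n}/d(C/\mathfrak n)$. If $a\in\mathfrak n$ and $a^2=0$, the Dennis–Stein symbol $\langle a,b\rangle$ corresponds to $a\,db$, up to a fixed sign.*

Here $\langle a,b\rangle$ is an explicit word in the Steinberg generators $x_{12}(\cdot)$ and $x_{21}(\cdot)$.

**Theorem 2.4.** ([19]) *If $\rho\ge\dim D+3$, every $\alpha\in SL_\rho(D)$ with $[\alpha]=0$ is a product of elementary $\rho\times\rho$ matrices.*

For a sequence $u=(u_1,\dots,u_N)$ in a ring $O$, let $K_1(O\text{ on }u)$ be the $K_1$-group of the perfect complexes that are acyclic outside the zero set $V(u)$.

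**Theorem 2.5.** ([18, §§3, 5]) (1) *There is an exact sequence, natural in $(O,u)$,*
$$K_2(\operatorname{Spec}O\setminus V(u))\to K_1(O\text{ on }u)\to K_1(O).$$

(2) *If $u$ is a regular sequence, the transfer $i_*:K_1(O/(u))\to K_1(O)$ factors through a map $\operatorname{tr}:K_1(O/(u))\to K_1(O\text{ on }u)$. This map commutes with ring homomorphisms that carry $u$ to a regular sequence.*

For a polynomial ring $O=D[u]$, the map $\operatorname{tr}$ is injective, because restriction of scalars to $D$ gives a left inverse. For $D=\mathbb Q$ it is bijective, by dévissage [14, §5].

The space $K_1(O)\otimes\mathbb Q$ is the direct sum of the eigenspaces of the Adams operation $\psi^2$, with eigenvalues $2^j$ for $j\ge1$. Ring homomorphisms respect this decomposition. The *weights* of a class are the indices $j$ at which it has a nonzero component.

**Theorem 2.6.** ([15, §§1, 2, 4]) (1) *For $\beta\in GL_q(O)$, all weights of $[\beta]$ are at most $q$.*

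(2) *If $u$ is a regular sequence of length $N$, and $O$ and $O/(u)$ are smooth, then $\psi^2i_*=2^Ni_*\psi^2$.*

Part (1) expresses the vanishing of $\gamma^j[\beta]$ for $j>q$. Part (2) is the Adams–Riemann–Roch formula for a trivial normal bundle.

## 3 Main Result

Fix a recursively enumerable, non-recursive set $E\subseteq\mathbb N$ with $0\in E$.

**Theorem 3.1.** *There is an integer $c$ with the following property. For every $n\ge c$, there is an algorithm which, given $e\in\mathbb N$, outputs generators of a nonzero ideal $I_e\in\mathcal I_n$ such that*
$$\mu(I_e)\le n/2+c\quad\text{if }e\in E,\qquad\qquad \mu(I_e)\ge n-c\quad\text{if }e\notin E.$$

The proof uses five lemmas. The first two encode $E$ in the group $K_1$ of a fixed ring.

**Lemma 3.1.** *There are a polynomial ring $R=\mathbb Q[y_0,\dots,y_l,t]$, a submodule $W\subseteq R^q$ and a tuple $\omega\in\Omega_R^{\oplus q}$ such that*
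$$e\in E\iff y_0^e\,\omega\in d(R^q)+\Omega_R\otimes_RW .$$

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is an integer polynomial $p$ such that $e\in E$ if and only if $p(e,a_1,\dots,a_l)=0$ for some $a_i\in\mathbb N$. Put $\theta_i=y_i\,\partial/\partial y_i$. Then $p(\theta)y^a=p(a)y^a$ for every monomial $y^a$. So $e\in E$ if and only if some $h\in\mathbb Q[y]$ satisfies
$$p(\theta)h=0,\qquad h\equiv y_0^e\pmod{(y_1-1,\dots,y_l-1)}.$$

Introduce unknowns for the derivatives of $h$ up to order $\deg p$, and for the multipliers in the congruence. This gives an equivalent finite system in unknowns $h_j\in\mathbb Q[y]$, with equations of two kinds:
$$\text{(L)}\quad\sum_ja_jh_j=b,\qquad\qquad\text{(D)}\quad dh_j=\sum_ih_{j(i)}\,dy_i.$$
The coefficients $a_j\in\mathbb Q[y]$ do not depend on $e$. One equation (L) has $b=y_0^e$, and the others have $b=0$. For each equation (D), we add an unknown $h_{j^*}$ and the equation $h_{j^*}-\sum_iy_ih_{j(i)}=0$, which is of kind (L).

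Now take an unknown $g_j\in R$ for each $h_j$, and a further unknown $g'_j\in R$ for each equation (D). Replace the equations by
$$\text{(L}'\text{)}\quad\sum_ja_j\,dg_j\equiv b\,dt\pmod{t\Omega_R},$$
$$\text{(D}'\text{)}\quad t\Big(dg_{j^*}-\sum_iy_i\,dg_{j(i)}\Big)-2t\,dg_j+dg'_j=0.$$
A solution of the old system gives the solution $g_j=th_j$, $g'_j=t^2h_j$ of the new one.

Conversely, take a solution of the new system. Let $h_j$ be the coefficient of $t$ in $g_j$, and let $h'_j$ be the coefficient of $t^2$ in $g'_j$. The coefficient of $t^0dt$ in (L′) gives (L). The coefficient of $t\,dt$ in (D′) then gives $h'_j=h_j$. The terms in $t^2dy_i$ give $dh_{j^*}-\sum_iy_i\,dh_{j(i)}=dh_j$. Since $h_{j^*}=\sum_iy_ih_{j(i)}$, this is (D).

The new system has the form $(1\otimes\pi)(dg)=y_0^e\eta$ with $g\in R^q$. Here $\pi$ is a fixed $R$-linear map from $R^q$ to a sum of copies of $R$ and $R/(t)$, and $\eta$ is fixed. Since $0\in E$, we have $\eta=(1\otimes\pi)(\omega)$ for some $\omega$. As $\Omega_R$ is free, $W=\ker\pi$ has the required property. ∎

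**Lemma 3.2.** *There are a ring $D$, an integer $\rho$ and a computable sequence $\alpha_e\in SL_\rho(D)$ such that $\alpha_e$ is a product of elementary matrices if $e\in E$, and $[\alpha_e]$ has infinite order if $e\notin E$.*

*Proof.* In $\mathbb Q[X,Y]$, let $F=X^2Y^2+X^5+Y^5$ and
$$\mathfrak a=(F_X,F_Y,XF,YF)+(X,Y)^6 .$$
Consider the linear functional with value $5$ on $X^2Y^2$, value $-2$ on $X^5$ and $Y^5$, and value $0$ on all other monomials. It vanishes on $\mathfrak a$ and has value $1$ on $F$. So in the local Artin algebra $\mathbb Q[X,Y]/\mathfrak a$, the element $F$ is nonzero, is killed by the maximal ideal, and satisfies $dF=0$.

Let $\Lambda$ be the fibre product over $\mathbb Q$ of $q$ copies of this algebra. Its maximal ideal $\mathfrak m$ contains linearly independent elements $\epsilon_1,\dots,\epsilon_q$ with $\mathfrak m\epsilon_j=0$ and $d\epsilon_j=0$. Identify $R^q$ with $\bigoplus_jR\epsilon_j\subseteq R\otimes\Lambda$. Then $W$ is an ideal of $R\otimes\Lambda$. Put $C=(R\otimes\Lambda)/W$ and $\mathfrak n=\mathfrak mC$. The map $C\to C/\mathfrak n=R$ splits, and
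$$\Omega_C/dC=\Omega_{R\otimes\Lambda}\big/\big(d(R\otimes\Lambda)+W\Omega_{R\otimes\Lambda}\big).$$

*Claim.* The kernel of the map $\Omega_R^{\oplus q}\to\Omega_C/dC$, $(\omega_j)\mapsto\sum_j\epsilon_j\omega_j$, is $d(R^q)+\Omega_R\otimes_RW$.

This subspace lies in the kernel because $d\epsilon_j=0$. For the converse, project
$$\Omega_{R\otimes\Lambda}=(\Omega_R\otimes\Lambda)\oplus(R\otimes\Omega_\Lambda)$$
to the first summand, and then apply a linear projection of $\Lambda$ onto $\bigoplus_j\mathbb Q\epsilon_j$. The resulting map is the identity on $\Omega_R^{\oplus q}$. It sends $d(R\otimes\Lambda)$ into $d(R^q)$ and $W\Omega_{R\otimes\Lambda}$ into $\Omega_R\otimes_RW$. This proves the claim.

By Lemma 3.1, the image of $y_0^e\omega$ in the $\mathbb Q$-vector space $\Omega_C/dC$ vanishes exactly when $e\in E$. This image is a sum of terms $a\,db$, where $a\in\bigoplus_jR\epsilon_j$ and $b$ is a variable of $R$. Let $\xi_e\in K_2(C)$ be the sum of the corresponding symbols $\langle a,b\rangle$. By Theorem 2.3, $\xi_e$ is zero for $e\in E$ and has infinite order otherwise.

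Choose a surjection $B\to C$ from a polynomial ring and put $D=B\times_CB$. Theorem 2.2(2) gives a computable matrix in $SL_2(D)$ with class $\partial\xi_e$. The class $\xi_e$ maps to zero in $K_2(R)$, while $K_2(\mathbb Q)$ injects into $K_2(R)$. So $\partial$ is injective on the group generated by $\xi_e$. Enlarge the matrix by an identity block to size $\rho=\dim D+3$, and apply Theorem 2.4. ∎

The next two lemmas raise weights by $N$ while increasing the size of a matrix by only $N$. The reduction of size in the first proof is Suslin's [16].

**Lemma 3.3.** *Let $u\in O$ be a nonzerodivisor and let $\bar\beta\in SL_r(O/(u))$. Then $i_*[\bar\beta]$ is the class of a matrix in $SL_{r+1}(O)$.*

*Proof.* Lift $\bar\beta$ to a matrix $\beta$ over $O$, with adjugate $\beta^*$ and determinant $\delta=1-uw$. Consider the $2r\times2r$ matrices
$$\Gamma=\begin{pmatrix}\beta&u\\-w&\beta^*\end{pmatrix},\qquad\Gamma_0=\begin{pmatrix}\beta&1\\-uw&\beta^*\end{pmatrix}.$$
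Both have determinant $1$. The matrix $\Gamma$ preserves the free submodule $uO^r\oplus O^r$, acts on it as $\Gamma_0$, and induces $\bar\beta$ on the quotient. Hence $i_*[\bar\beta]=[\Gamma]-[\Gamma_0]$. Elementary block operations turn $\Gamma_0$ into $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so $[\Gamma_0]=0$.

Since $u$ is a unit modulo $\delta$, Whitehead's lemma gives a product $G$ of elementary $r\times r$ matrices and a matrix $Z$ with
$$uG=\operatorname{diag}(u^r,1,\dots,1)+\delta Z.$$
Multiply the second block column of $\Gamma$ on the right by $G$, and subtract the first block column times $\beta^*Z$. The upper right block becomes $\operatorname{diag}(u^r,1,\dots,1)$. Use its last $r-1$ diagonal entries to clear their rows and columns. After signed permutations we obtain the direct sum of a matrix in $SL_{r+1}(O)$ and an identity matrix. ∎

Let $\mathbf a$ be a $\rho\times\rho$ matrix of indeterminates, and put
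$$O_N=\mathbb Q[\mathbf a,u_1,\dots,u_N,w_1,\dots,w_N]\big/(\det\mathbf a+u\cdot w-1).$$
The polynomial $\det\mathbf a+u\cdot w$ is weighted homogeneous, so $O_N$ is smooth by Euler's identity. The sequence $u$ is regular, and $O_N/(u)=O_0[w]$.

**Lemma 3.4.** *There is a matrix $\Theta_N\in SL_{\rho+N}(O_N)$ whose class is the transfer of $[\mathbf a]\in K_1(O_N/(u))$. All weights of $[\Theta_N]$ exceed $N$.*

*Proof.* Put $\Theta_0=\mathbf a$. Regard $\Theta_{N-1}$ as a matrix over $O_{N-1}[w_N]=O_N/(u_N)$, and obtain $\Theta_N$ from Lemma 3.3. Transfers compose and commute with polynomial extension, which proves the first statement. The second follows from Theorem 2.6(2). ∎

We now substitute $\alpha_e$ into $\Theta_N$. Fix a presentation $D=\mathbb Q[x_1,\dots,x_s]/(f_1,\dots,f_m)$ with $m\ge1$, and let $N\ge m$. Define
$$T=\mathbb Q[x_1,\dots,x_s,\ u_1,\dots,u_N,\ v_2,\dots,v_{N+m}],$$
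$$b_i=f_i-\sum_{j=1}^Nu_jv_{i+j},\qquad\mathfrak b=(b_1,\dots,b_m),\qquad A=T/\mathfrak b.$$
The $m$ equations share the variables $v$, so $T$ has only $2N+s+m-1$ variables.

At a point with $u\ne0$, the coefficient vectors of $v$ in $b_1,\dots,b_m$ are distinct shifts of a nonzero vector, so they are linearly independent. Therefore:

($\dagger$) $\operatorname{Spec}A\setminus V(u)$ is a Zariski locally trivial bundle of affine spaces over $\mathbb A^s\times(\mathbb A^N\setminus0)$, and it has codimension $m$ in $\operatorname{Spec}T$.

Given $e$, compute a lift $\hat\alpha$ of $\alpha_e$ to $\mathbb Q[x]$ and polynomials $g_i$ with $1-\det\hat\alpha=\sum_ig_if_i$. Put $\hat w_j=\sum_ig_iv_{i+j}$. Then $\det\hat\alpha+u\cdot\hat w\equiv1\pmod{\mathfrak b}$. So $(\mathbf a,u,w)\mapsto(\hat\alpha,u,\hat w)$ defines a homomorphism $\phi:O_N\to A$. Put
$$r=\rho+N,\qquad\beta_e=\phi(\Theta_N)\in SL_r(A).$$

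**Lemma 3.5.** (1) *If $e\in E$, then $\beta_e$ lifts to $SL_r(T)$.*

(2) *If $e\notin E$, then $[\beta_e]$ has infinite order, and all its weights exceed $N$.*

*Proof.* (1) Elementary matrices lift. Hence there are matrices $Z_i$ over $\mathbb Q[x]$ such that $\hat\alpha+\sum_if_iZ_i$ has determinant $1$. Put $\tilde\alpha=\hat\alpha+\sum_ib_iZ_i$. Since $b_i\equiv f_i\pmod{(u)}$, there is $\tilde w\in T^N$ with $\det\tilde\alpha+u\cdot\tilde w=1$. Since $\tilde\alpha\equiv\hat\alpha\pmod{\mathfrak b}$, the element
$$\zeta=\det\tilde\alpha+u\cdot\hat w-1$$
lies in $\mathfrak b$. Let $\alpha'$ be $\tilde\alpha$ with its first row multiplied by $1-\zeta$, and let $w'=\hat w-\zeta\tilde w$. Then
$$\det\alpha'+u\cdot w'=(1+\zeta)-\zeta=1,$$
and $(\alpha',w')\equiv(\hat\alpha,\hat w)\pmod{\mathfrak b}$. Thus $\phi$ lifts to a homomorphism $O_N\to T$. The image of $\Theta_N$ is the required lift.

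(2) The statement on weights follows from Lemma 3.4. Let $\tau=\operatorname{tr}[\mathbf a]\in K_1(O_N\text{ on }u)$. Then $\phi(\tau)\in K_1(A\text{ on }u)$ maps to $[\beta_e]$.

Suppose that $j[\beta_e]=0$ for some $j\ge1$. By Theorem 2.5(1), $j\phi(\tau)$ is the boundary of a class in $K_2(\operatorname{Spec}A\setminus V(u))$. By ($\dagger$) and homotopy invariance, that class is pulled back from $\mathbb A^N\setminus0$. By naturality, $j\phi(\tau)$ comes from $K_1(\mathbb Q[u]\text{ on }u)$. It is therefore the image of $\operatorname{tr}[\lambda]$ for some $\lambda\in\mathbb Q^\times$.

Now apply the homomorphism $A\to D[u]$ that sets every $v_i$ to zero. Both composites $O_N\to D[u]$ and $\mathbb Q[u]\to D[u]$ carry $u$ to a regular sequence. So Theorem 2.5(2) gives
$$j\operatorname{tr}[\alpha_e]=\operatorname{tr}[\lambda]\quad\text{in }K_1(D[u]\text{ on }u).$$
Here $\operatorname{tr}$ is injective, so $j[\alpha_e]=[\lambda]$ in $K_1(D)$. Taking determinants gives $\lambda=1$. Hence $j[\alpha_e]=0$, contrary to Lemma 3.2. ∎

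*Proof of Theorem 3.1.* Let $A'=T\times_AT$ and $P_e=P(\beta_e)$.

*Claim.* If $e\in E$, then $\mu(P_e)=r$. If $e\notin E$, then $\mu(P_e)>r+N$.

In the first case $P_e$ is free, by Lemma 3.5(1). In the second case, suppose that $r+N$ elements generate $P_e$. By Theorem 2.2(1), the kernel of the resulting surjection is isomorphic to $P(\beta')$ for some $\beta'\in GL_N(A)$, and $[\beta_e]+[\beta']$ comes from $\mathbb Q^\times$. By Theorem 2.6(1), all weights of $[\beta_e]$ are then at most $N$. This contradicts Lemma 3.5(2) and proves the claim.

It remains to turn $P_e$ into an ideal, using a bounded number of extra variables and generators.

First we present $A'$. The map $T[z_1,\dots,z_m]\to A'$ given by $g\mapsto(g|_{z=b},\,g|_{z=0})$ is surjective, with kernel $J=(z-b)\cap(z)$. By ($\dagger$) and $N\ge m$, the ideal $\mathfrak b$ has height $m$, so its first Koszul homology vanishes. Hence
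$$J/(z-b)(z)\cong\operatorname{Tor}_1^{T[z]}\big(T[z]/(z-b),\,T[z]/(z)\big)\cong H_1(b;T)=0.$$
Thus $J$ is generated by the $m^2$ elements $(z_i-b_i)z_j$.

Next we embed $P_e$ in a free module. Whitehead's formula writes $\operatorname{diag}(\beta_e,\beta_e^{-1})$ as a product of elementary matrices, so we can compute a lift $H\in GL_{2r}(T)$. Let $\Pi_0=\operatorname{diag}(1_r,0_r)$. Then $\Pi=(H^{-1}\Pi_0H,\ \Pi_0)$ is an idempotent matrix over $A'$. Its image consists of the pairs $\big(H^{-1}(y,0),(y',0)\big)$ with $\bar y=\beta_e\bar y'$, so it is isomorphic to $P_e$.

Lift the entries of $\Pi$ to elements $\hat\Pi_{ij}\in T[z]$. With two new variables $X,Y$, define
$$I_e=(J)+\Big(\sum_{i=1}^{2r}\hat\Pi_{ij}X^{i-1}Y^{2r-i}\ \Big|\ 1\le j\le2r\Big)\subseteq T[z,X,Y].$$
These generators are computable from $e$. The image $\bar I_e$ of $I_e$ in $A'[X,Y]$ is generated by its homogeneous component of degree $2r-1$, which is isomorphic to $P_e$. In particular $\bar I_e/(X,Y)\bar I_e\cong P_e$. It follows that
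$$\mu(P_e)\le\mu(I_e)\le\mu(P_e)+m^2.$$
By the claim, $\mu(I_e)\le N+\rho+m^2$ for $e\in E$, and $\mu(I_e)>2N+\rho$ for $e\notin E$.

The ring $T[z,X,Y]$ has $2N+s+2m+1$ variables, and $s,m,\rho$ do not depend on $N$ or $e$. Given $n$, take $N=\lfloor(n-s-2m-1)/2\rfloor$ and adjoin one unused variable if necessary, which does not change $\mu$. The theorem follows with $c=\max(\rho+m^2,\ s+4m+1)$. ∎

## 4 Computing Characteristic Sets of Polynomial Ideals

We first give an algorithm for ($*$) whose excess over the least size is bounded in terms of $k$ and $n$.

**Procedure 1:** Computing a small characteristic set;
**Input:** generators of $I\in\mathcal I_n$;
**Output:** a characteristic set of $I$ in $\cup^{\le k}\mathcal I_n$;
**begin**
1. **if** $I=0$ **then return** $\emptyset$;
2. compute a presentation matrix of the module $I$;
3. find the least $\ell$ such that the $\ell$-th Fitting ideal of $I$ contains $1$;
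4. search through the lists of $\ell+n$ polynomials until one generates $I$;
5. **return** the set obtained from this list by Lemma 2.1;

**end.**

**Theorem 4.1.** *Let $k\ge1$, and let $c$ be as in Theorem 3.1.*

(1) *Procedure 1 halts and returns a characteristic set with at most $\kappa_k(I)+kn$ elements.*

(2) *Let $n\ge c$. Every algorithm for ($*$) on $\mathcal I_n$ returns more than $k(n-c-1)$ elements on some input ideal $I$ with $\kappa_k(I)\le k(n/2+c)$.*

*Proof.* (1) Steps 2 and 3, and each test in Step 4, are Gröbner basis computations. The integer $\ell$ is the largest number of generators needed by a localization of $I$ at a prime ideal, so $\ell\le\mu(I)$. Forster's theorem [6] states that a finitely generated module over a Noetherian ring of dimension $n$, locally generated by $\ell$ elements, is generated by $\ell+n$ elements. Hence Step 4 halts. Lemma 2.1 gives the bound.

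(2) Run the algorithm on $I_e$. For $e\notin E$, its output has more than $k(n-c-1)$ elements, by Lemma 2.1. Since $E$ is not recursive, the same must happen for some $e\in E$. For this $e$ we have $\kappa_k(I_e)\le k\mu(I_e)\le k(n/2+c)$. ∎

Taking the quotient and the difference of the two bounds in (2) gives the following.

**Corollary 4.1.** (1) *For every $\varepsilon>0$ there is $n_0$ such that, for $n\ge n_0$ and $k\ge1$, no algorithm for ($*$) on $\mathcal I_n$ always returns at most $(2-\varepsilon)\kappa_k(I)$ elements.*

(2) *For $n\ge c$, the least worst-case excess over $\kappa_k(I)$ attained by an algorithm for ($*$) lies between $k(n/2-2c-1)$ and $kn$.*

## 5 Learning Bounded Unions of Polynomial Ideals

As in [7], a hypothesis is now a tuple $(\chi_1,\dots,\chi_j)$ with $j\le k$, in which each $\chi_i$ is a characteristic set of the ideal $\langle\chi_i\rangle$ that it generates. It describes the language $\bigcup_i\langle\chi_i\rangle$. We call $\max_i\big(|\chi_i|-\kappa_k(\langle\chi_i\rangle)\big)$ its *excess*.

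**Procedure 2:** Conservative learning of $\cup^{\le k}\mathcal I_n$;
**Input:** a positive presentation of $L\in\cup^{\le k}\mathcal I_n$;
**Output:** a sequence of hypotheses;
**begin**
1. let $S=\emptyset$, and let the hypothesis be the empty tuple;
2. read the next datum and add it to $S$;
3. **if** the hypothesis covers $S$ **then** go to 6;
4. among the partitions of $S$ into at most $k$ parts $S_i$, choose one for which $\bigcup_i\langle S_i\rangle$ is minimal under inclusion;
5. form a new hypothesis by applying Procedure 1 to each $S_i$;
6. output the hypothesis and go to 2;

**end.**

**Theorem 5.1.** *Let $k\ge1$, and consider learners for $\cup^{\le k}\mathcal I_n$ with hypotheses as above.*

(1) *Procedure 2 is a conservative learner, and its hypotheses have excess at most $kn$.*

(2) *Let $n\ge c$. For every conservative learner, there are an ideal $I$ with $\kappa_k(I)\le k(n/2+c)$ and a positive presentation of $I$ on which the final hypothesis contains a characteristic set of $I$ with more than $k(n-c-1)$ elements.*

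(3) *If conservativeness is not required, there is a learner whose final hypothesis always has excess $0$.*

*Proof.* (1) Step 4 is effective by §2.1. Every member of the class containing $S$ contains the union associated with some partition of $S$. So the chosen union is minimal among all members containing $S$. By Theorem 2.1, the hypothesis changes only finitely often. The last hypothesis covers $L$, and by minimality it describes exactly $L$. Step 3 makes the learner conservative, and Theorem 4.1(1) bounds the excess.

(2) Given generators of $I$, feed the learner a recursive enumeration of $I$ until its hypothesis describes $I$. This condition is decidable and eventually holds. By conservativeness, that hypothesis is the final one. By compactness, one of its sets generates $I$, and we output such a set. This is an algorithm for ($*$), so Theorem 4.1(2) applies.

(3) Run Procedure 2. In parallel, search for shorter and shorter generating lists of the nonzero ideals in the current hypothesis. Whenever such a list yields a smaller characteristic set by Lemma 2.1, substitute that set. Once the ideals have stabilized, the search eventually finds a shortest list for each of them, and no further change occurs. ∎

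## 6 Conclusions

For polynomial ideals over $\mathbb Q$, the characteristic sets used in [7] can be replaced by computable ones within $kn$ elements of the least size. As $n$ grows, this error term can be improved by at most a factor of about two, and no approximation ratio below two can be guaranteed. For large $n$, a learner that always converges to smallest characteristic sets must sometimes abandon hypotheses that fit all its data.

We have not determined the exact coefficient of $kn$, which lies between $1/2$ and $1$. We also do not know whether some algorithm attains a ratio independent of $n$. The constant $c$ depends on a Diophantine definition of $E$, and we have not tried to make it small.
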